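# Provable Stochastic Optimization for the Average of Maximal Losses: How Many Scores Must Be Evaluated?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $n$ losses, each of which is the maximum of $m$ convex Lipschitz scores. Such objectives arise in multi-class learning, ranking, and training against the worst of $m$ augmentations. Stochastic gradient descent needs $O(m\epsilon^{-2})$ score evaluations, and the optimal number was known only for $n=1$ or $m=1$. We show that the optimal number is
$$\epsilon^{-2}+m\cdot\min\{\,n\epsilon^{-2/3},\ \sqrt n\,\epsilon^{-1},\ \epsilon^{-2}\,\}$$
up to a factor $O(\log^{2/3}m)$. The lower bound applies to all randomized algorithms. The upper bound uses a moving average kept for every example, similar to that of SogCLR, in an algorithm named MoST (**Mo**ving-average **S**core **T**able). Up to logarithms, we also determine the complexity when the maximum is replaced by a softmax of any temperature, and when the scores are weakly smooth.

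## 1 Introduction

Many losses compare one example with a long list of alternatives. The multi-class hinge loss takes the worst competing label, robust training takes the worst perturbation, and partial AUC objectives concentrate on the hardest negatives. The empirical risk is then an average over $n$ examples of a maximum, or a soft maximum, over $m$ scores.

Sampling an example is cheap, but a subgradient of its loss requires all $m$ scores. Sampling a few scores gives a biased gradient, because a single score may dominate the others. This raises a basic question: *how many of the $nm$ scores must be evaluated, counting repetitions, to reach accuracy $\epsilon$?*

The two extreme cases are understood. For a plain average ($m=1$) the answer is $\Theta(\epsilon^{-2})$. For a single maximum ($n=1$) it is $\tilde\Theta(m\epsilon^{-2/3}+\epsilon^{-2})$ [2, 3]. To our knowledge, the general case has remained open.

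We settle it with an algorithm that resembles one from contrastive learning. SogCLR [1] avoids large batches by storing a moving average of each example's inner quantity, and using that average to weight fresh gradients. We keep such an average of the scores. When the scores are convex, the average is an upper bound on the scores of the averaged model. It also changes so slowly that one scan of the scores supports many cheap steps. Our contributions are as follows.

- We prove a lower bound for all randomized algorithms, for every $n$, $m$ and temperature (Theorem 1). Its main ingredient is a family of parallel chains whose links are scattered across examples.
- We give an algorithm using $O(\epsilon^{-2}+m\sqrt{n\log m}/\epsilon)$ evaluations for non-smooth scores when $n\le\epsilon^{-2}$ (Theorem 2). It needs no proximal oracle.
- A second version of the algorithm handles small $n$ (Theorem 3). Together with SGD, the two versions match the lower bound in every regime (Corollary 1).
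- We extend the characterization to weakly smooth scores (Theorem 4), and the first algorithm to top-$k$ and other aggregated losses (Corollary 2).

## 2 Related Work

**Minimizing a single maximum.** For $n=1$, Carmon et al. [2] proved the lower bound $\Omega(m\epsilon^{-2/3})$ and matched it for large $m$ by ball-oracle acceleration. Asi et al. [3] obtained $\tilde O(m\epsilon^{-2/3}+\epsilon^{-2})$, using rejection sampling from a stale softmax. Applying their sampler to each example gives $\tilde O(nm\epsilon^{-2/3}+\epsilon^{-2})$ for our problem, and we count this as known. Later work treats smoother scores [5] and a maximum of averages [4], which is the reverse of our nesting.

**Finite sums.** The rate $\sqrt n/\epsilon$ is known when each loss has a proximal oracle [6], or has a linear structure that permits smoothing or dualization [7, 8]. A maximum of black-box non-smooth scores offers neither. The lower bounds of [6] count accesses to whole losses and do not involve $m$.

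**Compositional optimization.** Per-example moving averages appear in [16, 1, 9]. Wang and Yang [10] interpret them as dual mirror steps and obtain $O(n\epsilon^{-2})$ iterations for convex problems with noisy inner functions. Recent work on averages of log-sum-exp losses [11, 12, 17] assumes bounded scores. Its bounds depend on exponential moment ratios, which can be as large as $m$ in our setting. These methods may be preferable when the ratios are small. We make no such assumption.

**Techniques we borrow.** Our surrogate function resembles the accelerated proximal step of [5]. Taking many cheap steps between expensive ones follows gradient sliding [13], and absorbing variance into a Bregman term follows Katyusha [7]. Moving halfway back after a run of steps is Krasnosel'skii–Mann averaging, also used in Lookahead [14]. The lower bound builds on the chains of [6], the random placement of [2], and the smoothing of [15].

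| Result for the hard maximum | Score evaluations, omitting logarithms |
|---|---|
| SGD | $m\epsilon^{-2}$ |
| Ball acceleration [3], applied per example | $nm\epsilon^{-2/3}+\epsilon^{-2}$ |
| Lower bound of [2] | $m\epsilon^{-2/3}+\epsilon^{-2}$ |
| **Upper and lower bound, this paper** | $m\min\{n\epsilon^{-2/3},\sqrt n\epsilon^{-1},\epsilon^{-2}\}+\epsilon^{-2}$ |

## 3 Optimizing the Average of Maximal Losses

**Notations.** Let $\mathcal W$ be a nonempty closed convex subset of the Euclidean unit ball of $\mathbb R^d$, with projection $\Pi$. For $i\in[n]$ and $j\in[m]$, let $s_{ij}:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz. Other scales follow by rescaling. We view $s(w)$ as an $n\times m$ table with rows $s_i(w)$. Throughout, $m\ge2$ and $0<\epsilon\le1/100$. For $u\in\mathbb R^m$ and $\theta>0$, let
$$\Lambda_\theta(u)=\theta\ln\Big(\frac1m\sum_je^{u_j/\theta}\Big),\qquad P_\theta(u)_j=\frac{e^{u_j/\theta}}{\sum_le^{u_l/\theta}},\qquad \Lambda_0(u)=\max_ju_j .$$

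### 3.1 The Objective and the Oracle

For a temperature $\tau\ge0$ we consider
$$F_*=\min_{w\in\mathcal W}F_\tau(w),\qquad F_\tau(w)=\frac1n\sum_{i=1}^n\Lambda_\tau(s_i(w)).\tag{1}$$
The average of maximal losses is the case $\tau=0$.

A *query* $(i,j,w)$ with $w\in\mathcal W$ returns $s_{ij}(w)$ and a fixed subgradient $\nabla s_{ij}(w)$. A *pass* queries all $nm$ entries at one point. Let $Q$ be the least worst-case expected number of queries of a randomized algorithm that guarantees $\mathbb E F_\tau(\hat w)-F_*\le\epsilon$ on every instance in every dimension. Let $Q_L$ be the same quantity for scores with $L$-Lipschitz gradients, and let $Q_\infty=Q$.

Our bounds are expressed through
$$\Phi(x)=\min\Big\{\epsilon^{-2},\ n+\sqrt{\tfrac{n}{x\epsilon}},\ n+nx^{-2/3}\Big\}$$
and three effective temperatures that agree up to logarithms:
$$\rho=\max\{\tau,\epsilon\},\qquad\rho_-=\max\{\tau,\epsilon/\ln m\},\qquad\rho_+=\max\{\tau\ln m,\epsilon\}.$$

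The baseline is projected SGD with one whole random row per step. After $T$ steps its averaged iterate has expected error at most $2/\sqrt T$. Hence $Q=O(m\epsilon^{-2})$.

### 3.2 A Lower Bound for All Algorithms

**Theorem 1.** *For every $\tau\ge0$ and $L\in[1/\rho,\infty]$,*
$$Q_L=\Omega\Big(\min\{\epsilon^{-2},\sqrt{nmL/\epsilon}\}+m\,\Phi(\rho_+)\Big).$$

**Remark:** When $n\ge\epsilon^{-2}$, no way of sampling or caching scores improves on whole-row SGD in the worst case. For smaller $n$ and $\tau=0$, independent copies of the instance of [2], each of radius $n^{-1/2}$, would give only $mn^{2/3}\epsilon^{-2/3}$. Theorem 1 is polynomially stronger because progress in one row unlocks a link hidden in another row. All proofs are in the appendix.

### 3.3 MoST and its Convergence with Row Corrections

MoST keeps a table $U\in\mathbb R^{n\times m}$, which is a moving average of past score tables. The table is fixed during an epoch. If the epoch ended at the point $z$, the table would become
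$$S(z)=(1-\gamma)U+\gamma\,s(z).\tag{2}$$
For a working temperature $\theta>0$, define
$$q_i=P_\theta(U_i),\qquad p_i(z)=P_\theta(S_i(z)),\qquad G_{ij}(z)=\nabla s_{ij}(z).$$
As in SogCLR, we would like to weight fresh gradients by the moving average, that is, to follow $\frac1n\sum_{i,j}p_{ij}(z)G_{ij}(z)$. The first version, MoST-row, splits this direction into two parts.

The first part uses the stored weights and costs one query:
$$g(z)=G_{ij}(z),\qquad i\text{ uniform},\quad j\sim q_i.\tag{3}$$
The second part is estimated once per *round* of steps, at a cost of $m$ queries. We draw a uniform row $i$ and a uniform step of the round. With $\tilde z$ denoting the starting point of that step, we set
$$c=\sum_j\big(p_{ij}(\tilde z)-q_{ij}\big)G_{ij}(\tilde z).\tag{4}$$

> **Algorithm 1: one stage of MoST**
>
> **Input:** $x_0\in\mathcal W$, an error level $\Gamma$, and parameters $\gamma,r,H$.
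>
> 1. Set $\theta=\max\{\tau,\Gamma/(8\ln m)\}$, $\eta=\gamma/(\Gamma H)$, $J=\lceil24/\gamma\rceil$, $z=x_0$ and $U=s(x_0)$.
> 2. For each epoch $e=0,\dots,J-1$, run rounds (a)–(d) until the epoch contains $H$ steps, and then do (e).
>    - (a) Set $z^0=z$. *MoST-pass only:* make a pass at $z^0$.
>    - (b) Repeat the step $z\leftarrow\Pi(z-\eta g(z))$ until $\|z-z^0\|>r$ or the epoch contains $H$ steps. *MoST-row* also stops when the round contains $H/n$ steps. Let $\ell$ be the number of steps in the round.
>    - (c) Set $z\leftarrow(z^0+z)/2$.
>    - (d) *MoST-row only:* set $z\leftarrow\Pi(z-\eta\ell c/2)$, with $c$ from (4).
>    - (e) Let $\bar z$ be the mean of the $H$ points produced in (b). Set $U\leftarrow S(\bar z)$ and $x_{e+1}=(1-\gamma)x_e+\gamma\bar z$.
> 3. Return the mean of $x_0,\dots,x_{J-1}$.

The full method starts with $n$ steps of whole-row SGD. It then runs stages with $\Gamma=2/\sqrt n,\ 1/\sqrt n,\ 1/(2\sqrt n),\dots$ for as long as $\Gamma>\epsilon$. Each stage starts from the previous output. There are $O(\nu)$ stages, where $\nu=\ln(2+1/(\epsilon\sqrt n))$.

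**Theorem 2.** *Let $\gamma=\min\{1/2,\sqrt{n\theta\Gamma/8}\}$, $r^2=\gamma/(16n)$ and $H=n\lceil128\gamma/(n\Gamma^2)\rceil$. Then MoST-row has expected error at most $\epsilon$, and its expected number of queries is*
$$O\Big(\epsilon^{-2}+nm\nu+m\sqrt{n/(\rho_-\epsilon)}\Big).$$

**Remark:** Take $\tau=0$ and $n=\epsilon^{-4/3}$. Both SGD and ball acceleration then use about $m\epsilon^{-2}$ queries, while MoST-row uses $\tilde O(m\epsilon^{-5/3}+\epsilon^{-2})$. Line (c) controls the number of rounds. Whenever a round leaves its ball, moving halfway back gains order $r^2$ in a bounded potential.

### 3.4 MoST with Full Passes and the Optimal Complexity

When $n$ is small, it is better to sample from $p_i(z)$ exactly. Each entry of $S$ is $\gamma$-Lipschitz, so a pass at $z^0$ stays informative within the radius $r=\theta/\gamma$.

MoST-pass draws a uniform row $i$ and applies the rejection sampler of [3]. It proposes $j\sim p_i(z^0)$ and accepts with probability
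$$\exp\big((S_{ij}(z)-S_{ij}(z^0))/\theta-1\big)\in[e^{-2},1].$$
It repeats within the same row until a proposal is accepted. The accepted index has law $p_i(z)$, and the expected number of queries is at most $e^2$. The estimator is $g(z)=G_{ij}(z)$.

**Theorem 3.** *Let $\gamma=\frac12\min\{1,\theta^{2/3}\}$, $r=\theta/\gamma$ and $H=n\lceil128\gamma/(n\Gamma^2)\rceil$. Then MoST-pass has expected error at most $\epsilon$, and its expected number of queries is $O(\epsilon^{-2}+nm\nu(1+\rho_-^{-2/3}))$. For $\tau=0$ this number is $O(\epsilon^{-2}+nm(\ln m/\epsilon)^{2/3})$.*

We now take the best of SGD, MoST-row and MoST-pass. Since $n\nu=O(n+\sqrt n/\epsilon)$, Theorems 1–3 give our main result.

**Corollary 1.** *For every $\tau\ge0$, we have $Q=\tilde\Theta(\epsilon^{-2}+m\Phi(\rho))$, where only powers of $\log m$ and $\log(1/\epsilon)$ are hidden. For $\tau=0$, let*
$$Q^\star=\epsilon^{-2}+m\min\{n\epsilon^{-2/3},\sqrt n\,\epsilon^{-1},\epsilon^{-2}\}.$$
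*Then $Q=\Omega(Q^\star)$ and $Q=O(Q^\star\log^{2/3}m)$.*

**Remark:** For the hard maximum, the coefficient of $m$ grows linearly in $n$ until $n=\epsilon^{-2/3}$. It then grows as $\sqrt n$ until $n=\epsilon^{-2}$, and is constant afterwards.

## 4 Extensions

**Optimizing smooth scores.** Suppose that the scores are $L$-smooth. We make three changes.

First, we move the average inside the scores. With $y=(1-\gamma)x_e+\gamma z$, we replace (2) by
$$S(z)=s(y),\qquad G_{ij}(z)=\nabla s_{ij}(y).\tag{5}$$
Then $U=s(x_e)$ in every epoch. For affine scores, (2) and (5) coincide.

Second, we reduce the variance of the steps. The pass at $x_e$ provides $\bar g=\frac1n\sum_{i,j}q_{ij}\nabla s_{ij}(x_e)$. With $i$ uniform and $j\sim q_i$, MoST-row uses
$$g(z)=\bar g+\nabla s_{ij}(y)-\nabla s_{ij}(x_e).\tag{6}$$
MoST-pass also draws an independent $j'\sim p_i(z)$ by rejection, and adds to (6) the vector
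$$c'=\tanh\Big(\frac{(S_{ij'}(z)-U_{ij'})-(S_{ij}(z)-U_{ij})}{2\theta}\Big)\big(G_{ij'}(z)-G_{ij}(z)\big).\tag{7}$$

Third, let $\bar L=L+1/\theta$. We replace $\gamma$ by $\min\{\gamma,\sqrt{nm\Gamma/\bar L}\}$, compute $r$ from this new $\gamma$, and set $H=128nm$.

**Theorem 4.** *For every $\tau\ge0$ and $L\in[1/\rho,\infty]$,*
$$Q_L=\tilde\Theta\Big(\min\{\epsilon^{-2},\sqrt{nmL/\epsilon}\}+m\,\Phi(\rho)\Big).$$

**Remark:** For $n=1$, variance reduction can be applied after exponentiating the objective [2]. That transformation does not remove $n$ different normalizers. The estimator (7) avoids computing them.

**Optimizing other aggregated losses.** Let the $i$-th loss be $\max_{p\in\mathcal P_i}\langle p,s_i(w)\rangle$, where $\mathcal P_i$ is a known nonempty closed convex subset of the simplex. Examples include the mean of the top $k$ scores and ordered weighted averages with decreasing weights.

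**Corollary 2.** *The average of such losses can be minimized to expected error $\epsilon$ with $O(\epsilon^{-2}+m\min\{\epsilon^{-2},\sqrt{n\ln m}/\epsilon\})$ expected queries. For $n\ge\epsilon^{-2/3}$, this is optimal over the class up to a factor $O(\sqrt{\log m})$.*

## 5 Conclusion

We have determined, up to logarithms, how many score evaluations are needed to minimize an average of hard or soft maxima. The result covers Lipschitz scores and every smoothness level $L\ge1/\rho$.

For $L<1/\rho$, which includes linear scores, our upper bounds remain valid but we do not prove matching lower bounds. The lower bounds also require high dimension. Finally, MoST stores $m$ numbers per example where SogCLR stores one, and we have not evaluated it empirically.

## A Notations in the Proofs

For $p$ in the simplex, let $R(p)=\sum_jp_j\ln(mp_j)\in[0,\ln m]$. For all $\theta\ge0$ we have $\Lambda_\theta(u)=\max_p\{\langle p,u\rangle-\theta R(p)\}$. We use the following standard facts.

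- **(F1)** $\Lambda_\theta$ is convex, coordinatewise nondecreasing, and 1-Lipschitz in $\ell_\infty$. It is at least the mean of $u$, and at least $\max_ju_j-\theta\ln m$.
- **(F2)** If $\theta\ge\tau$, then $\Lambda_\tau-(\theta-\tau)\ln m\le\Lambda_\theta\le\Lambda_\tau$.
- **(F3)** If $\theta>0$, then $\langle p,u\rangle-\theta R(p)=\Lambda_\theta(u)-\theta\,\mathrm{KL}(p\|P_\theta(u))$. Also $\|P_\theta(u)-P_\theta(u')\|_1\le\|u-u'\|_\infty/\theta$.
- **(F4)** $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ and $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\le\mathrm{KL}(p\|q)$.

## B Proof of Theorem 1

We use three random instances with differentiable scores, with $\mathcal W$ the unit ball. Each consists of *chains* of $k$ *links*, with $N$ links in total. A link $e$ sits at an entry $\sigma(e)$ of the table and has a unit vector $v_e$. The vectors are supported on disjoint blocks of $d_0$ coordinates. Their nonzero coordinates are independent uniform signs times $d_0^{-1/2}$, independent of $\sigma$. Entries without a link have score zero.

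In the *ideal game*, all links start unrevealed. The first unrevealed link of a chain is its *frontier*. A query first reveals the frontier link at the queried entry, if there is one. It is then answered with all unrevealed links deleted. In each instance below, this answer depends only on revealed vectors.

Given $\delta>0$, call $w$ *blind* if $|\langle v_e,w\rangle|\le\delta$ for every unrevealed link $e$.

**Lemma 1.** *Suppose that the following hold for every $d_0$.*

1. *A query at a point that is blind just before the query has the same ideal and true answers.*
2. *For any algorithm making at most $T$ ideal queries, with probability at least $1/2$, every point that is blind at the end has error above $8\epsilon$.*

*Then every algorithm with expected error at most $\epsilon$ on these instances has worst-case expected cost at least $T/8$.*

*Proof.* Suppose the cost is smaller, and stop the algorithm if it tries to exceed $T$ queries. By two applications of Markov's inequality, its error exceeds $8\epsilon$ with probability at most $1/4$.

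In the ideal game, conditionally on $\sigma$ and the history, the unrevealed vectors retain their original law. By Hoeffding's inequality, all queries and the output are blind except with probability $2N(T+1)e^{-d_0\delta^2/2}$. This is at most $1/8$ for large $d_0$. When all these points are blind, the ideal and true runs coincide. The error therefore exceeds $8\epsilon$ with probability at least $3/8$, a contradiction. ∎

### Step 1: $Q_L=\Omega(m\min\{n,\epsilon^{-2}\})$

Let $n'=\min\{n,\lfloor(100\epsilon)^{-2}\rfloor\}$. An instance with $n'$ rows yields one with $n$ rows by copying each row $\lfloor n/n'\rfloor$ times and padding with zero rows. Errors shrink by a factor of at most 2. It suffices to treat $n'$ rows at accuracy $2\epsilon$.

Give each row $i$ a chain of one link, in an independent uniform column, with score $M-\langle v_i,w\rangle$. Condition 1 is immediate. As $M\to\infty$, the objective converges uniformly to $-\frac1{n'}\sum_i\langle v_i,w\rangle$, up to an additive constant. The minimum of this limit is $-1/\sqrt{n'}$.

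Take $\delta=1/(8\sqrt{n'})$. If at most $n'/4$ links are revealed, the limit is at least $-5/(8\sqrt{n'})$ at every blind point. For large $M$, the error there is at least $1/(4\sqrt{n'})>16\epsilon$.

Let $T=n'm/256$. A link is found within the first $m/16$ queries to its row with probability at most $1/16$. At most $n'/16$ rows receive more than $m/16$ queries. So at most $n'/8$ links are revealed in expectation, and Markov's inequality gives condition 2.

### Step 2: $Q_L=\Omega(\min\{\epsilon^{-2},\sqrt{nmL/\epsilon}\})$

Let
$$k=\Big\lfloor\min\Big\{\frac1{1600\,nm\epsilon^2},\ \sqrt{\frac{L}{640\,nm\epsilon}}\Big\}\Big\rfloor .$$
If $k=0$, the claimed bound is $O(\min\{nm,\epsilon^{-2}\})$ and follows from Step 1.

Otherwise, place one whole chain $v_1,\dots,v_k$ at each entry. Set $N=nmk$, $b=N^{-1/2}$, $\delta=b/(16k)$ and $\lambda=40\epsilon/b\le1$. The score of an entry is
$$\lambda\min_{w'}\Big\{\varphi(w')+\frac{\|w-w'\|^2}{2\delta}\Big\},\qquad\varphi(w)=\max\Big\{0,\ \max_{t\le k}\big(b-5t\delta-\langle v_t,w\rangle\big)\Big\}.$$
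This scaled Moreau envelope is convex, nonnegative and $\lambda$-Lipschitz. Its smoothness is $\lambda/\delta=640\epsilon nmk^2\le L$. It lies between $\lambda(\varphi-\delta/2)$ and $\lambda\varphi$, and the minimizing $w'$ is within distance $\delta$ of $w$.

Within distance $3\delta/2$ of a blind point, all unrevealed inner products have absolute value at most $5\delta/2$. There the frontier term of $\varphi$ dominates every later term. Deleting the later terms therefore leaves the score unchanged near the blind point, which is condition 1.

All scores vanish at the unit vector $b\sum_ev_e$, so $F_*=0$. After $T=N/2$ queries, at least half of the chains are unfinished. At a blind point, each unfinished chain has score at least $\lambda(b-5k\delta-3\delta/2)\ge\lambda b/2$. By (F1), the error is at least $\lambda b/4=10\epsilon$, which is condition 2.

### Step 3: $Q_L=\Omega(m\Phi(\rho_+))$

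Put $\epsilon'=200\epsilon$ and $\rho'=200\rho_+\ge\rho$, and let
$$k=\Big\lfloor\tfrac12\min\{(n\epsilon'\rho')^{-1/2},\ \rho'^{-2/3}\}\Big\rfloor .$$
We have $\Phi(\rho_+)=O(\min\{\epsilon^{-2},n(1+k)\})$. If $k=0$, Step 1 suffices. For $k\ge1$ we prove $Q_L=\Omega(nmk)$.

Two cases follow from Step 2 and $L\ge1/\rho$:

- If $m<8$, then $nmk\le8nk^2=O(\epsilon^{-2})$ and $nmk=O(\sqrt{n/(\rho\epsilon)})$.
- If $nm<8k$, then $nmk\le8k^3\le\epsilon^{-2}$ and $nmk\le\sqrt{8nmk^3}\le\sqrt{nm/(\rho\epsilon)}$.

Assume from now on that $m\ge8$ and $nm\ge8k$. In particular, $\rho'\ge200\rho$.

**Parameters.** Use $\kappa=\lceil(n\epsilon')^2k\rceil$ chains of length $k$. Set $N=\kappa k$, $b=N^{-1/2}$ and $\delta=b/(16k)$. Since $\kappa k^3\le(n\epsilon')^2k^4+k^3\le\rho'^{-2}$, we have
$$b/k\ge\rho',\qquad \kappa b/n=\sqrt{\kappa/k}\,/\,n\ge\epsilon'.\tag{8}$$
Also $N\le n/4+k$. Hence $l:=\lceil2N/n\rceil\le3/2+2k/n\le m/2$.

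**Placement.** Give each row $l$ seats, located in distinct uniformly random columns. Assign the links to distinct seats uniformly at random.

Condition on the seats and entries of all links other than $e$. At least $nl/2$ seats are free, so any given row contains $e$ with probability at most $2/n$. Given its row, the column of $e$ is uniform over at least $m/2$ choices. Thus any given entry equals $\sigma(e)$ with conditional probability at most $4/(nm)$.

**Scores.** Let $\psi(x)$ equal $0$ for $x\le0$, equal $x^2/(2\delta)$ on $[0,\delta]$, and equal $x-\delta/2$ for $x\ge\delta$. In a chain $v_1,\dots,v_k$, link $t$ has the score
$$\psi_t(w)=\psi\Big(\frac{\langle v_{t-1},w\rangle-\langle v_t,w\rangle}{2}-2\delta\Big),$$
where $\langle v_0,w\rangle$ stands for the constant $b$. This score is convex and 1-Lipschitz. By (8), its smoothness is at most $1/(2\delta)=8k/b\le1/\rho$. All scores vanish at $b\sum_ev_e$, so $F_*=0$.

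If a link lies beyond the frontier, both of its vectors are unrevealed. At a blind point the argument of $\psi$ is then at most $-\delta$, so the score vanishes nearby. This is condition 1.

**Progress is slow.** Call a link *fast* if it is revealed within the first $nm/32$ queries made while it is the frontier. Fix the algorithm's randomness, all vectors, and the placement of the links other than $e$. Until $e$ is revealed, the ideal run agrees with the run in which $e$ is never revealed. The latter run does not depend on $\sigma(e)$. Hence $e$ is fast with probability at most $\frac{nm}{32}\cdot\frac4{nm}=\frac18$.

Let $T=nmk/64$. The frontier periods of the links in one chain are disjoint, so a finished chain contains at least $k/2$ fast links. The expected number of finished chains is at most $(N/8)/(k/2)=\kappa/4$. With probability at least $1/2$, at least $\kappa/2$ chains are unfinished.

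**Unfinished chains cause error.** Let $w$ be blind. In an unfinished chain we have $\langle v_k,w\rangle\le\delta$. We use $\psi(x)\ge x-\delta/2$ and $k\tau\ln m\le b/16$, the latter by (8). Telescoping gives
$$\sum_{t=1}^k\big(\psi_t(w)-\tau\ln m\big)\ge\frac{b-\delta}2-\frac52k\delta-\frac b{16}\ge\frac b4 .$$
A row holds at most $l$ links. By (F1), its loss is at least $1/l$ times the sum of $(\psi_t(w)-\tau\ln m)_+$ over its links. Since $nl\le3\max\{n,N\}$, (8) gives
$$F_\tau(w)\ge\frac{\kappa b}{8nl}\ge\frac1{24}\min\Big\{\frac{\kappa b}n,\frac bk\Big\}\ge\frac{200\epsilon}{24}>8\epsilon .$$
This is condition 2. Lemma 1 completes Step 3, and Steps 2 and 3 together prove the theorem. ∎

## C Proof of Theorem 2

We analyze one stage in a form that covers both versions of MoST and both definitions (2) and (5). Let $u$ minimize $F_\tau$ over $\mathcal W$. Within an epoch, define
$$V(U)=\frac1n\sum_i\Lambda_\theta(U_i),\qquad h(z)=\frac{V(S(z))}\gamma,\qquad\nabla h(z)=\frac1n\sum_{i,j}p_{ij}(z)G_{ij}(z).$$
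By (F1), $h$ is convex and 1-Lipschitz.

Under (2), let $d_{ij}(z)=0$. Under (5), let
$$d_{ij}(z)=s_{ij}(x_e)-s_{ij}(y)-\langle\nabla s_{ij}(y),x_e-y\rangle\ge0 .$$
Finally, put
$$K(z)=\frac1n\sum_i\mathrm{KL}(p_i(z)\|q_i),\qquad\bar d(z)=\frac1n\sum_{i,j}p_{ij}(z)d_{ij}(z),\qquad B(z)=\theta K(z)+\bar d(z).$$

**Lemma 2.** *For every $z\in\mathcal W$,*
$$\gamma\big[h(z)+\langle\nabla h(z),u-z\rangle\big]\le(1-\gamma)\big[V(U)-B(z)\big]+\gamma F_* .$$

*Proof.* Convexity of $s_{ij}$ gives
$$S_{ij}(z)+\gamma\langle G_{ij}(z),u-z\rangle\le(1-\gamma)(U_{ij}-d_{ij}(z))+\gamma s_{ij}(u).$$
Under (5), this uses $\gamma(u-z)=(1-\gamma)(x_e-y)+\gamma(u-y)$.

Multiply by $p_{ij}(z)$, sum over $j$, subtract $\theta R(p_i(z))$, and average over $i$. The left side becomes the left side of the claim. On the right, split $\theta R$ into the proportions $1-\gamma$ and $\gamma$. Apply (F3) to both parts, and use $F_\theta(u)\le F_*$ from (F2). ∎

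The next lemma requires a number $\zeta\ge0$ such that, for all $z,z'\in\mathcal W$,
$$h(z')\le h(z)+\langle\nabla h(z),z'-z\rangle+\frac{\|z'-z\|^2}{4\eta}+\zeta,\tag{9}$$
$$\zeta+\eta\,\mathbb E\|\nabla h(z)-g(z)\|^2\le\frac\Gamma{16}+\frac{B(z)}{4\gamma}.\tag{10}$$
Call a round an *exit* if line (b) ends with $\|z-z^0\|>r$.

**Lemma 3.** *Assume (9), (10) and $\gamma\le1/2$. For MoST-row, assume also that $n$ divides $H$, $\gamma^2\le n\theta\Gamma/8$ and $r^2=\gamma/(16n)$. Suppose an epoch takes $(U,z_{\rm in})$ to $(U^+,z_{\rm out})$ and has $X$ exits. Then, conditionally on the past,*
$$\mathbb EV(U^+)-F_*\le(1-\gamma)(V(U)-F_*)+\Gamma\,\mathbb E\Big[\|z_{\rm in}-u\|^2-\|z_{\rm out}-u\|^2-\frac{r^2X}8\Big]+\frac{\gamma\Gamma}8 .$$

*Proof.* **One step.** Let step $t$ go from $z_t$ to $z_t^+=\Pi(z_t-\eta g_t)$. Put $\xi_t=\nabla h(z_t)-g_t$ and
$$A_t=h(z_t^+)-h(z_t)-\langle\nabla h(z_t),u-z_t\rangle .$$
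The projection inequality and Young's inequality give
$$\eta\langle g_t,z_t^+-u\rangle\le\tfrac12\|z_t-u\|^2-\tfrac12\|z_t^+-u\|^2-\tfrac12\|z_t^+-z_t\|^2,$$
$$\eta\langle\xi_t,z_t^+-z_t\rangle\le\eta^2\|\xi_t\|^2+\tfrac14\|z_t^+-z_t\|^2 .$$
Combining these with (9), we obtain
$$\eta A_t\le\tfrac12\|z_t-u\|^2-\tfrac12\|z_t^+-u\|^2+\eta\langle\xi_t,z_t-u\rangle+\eta^2\|\xi_t\|^2+\eta\zeta.\tag{11}$$

**One round.** Let line (b) go from $z^0$ to $z^1$. Put $D=\|z^1-z^0\|$ and $z'=(z^0+z^1)/2$. The distance terms of (11) telescope to
$$\tfrac12\|z^0-u\|^2-\tfrac12\|z^1-u\|^2=\|z^0-u\|^2-\|z'-u\|^2-\tfrac14D^2.\tag{12}$$

Let $\beta_t$ be the mean of $\xi_t$ given everything before step $t$. The $H$ terms $\langle\xi_t-\beta_t,z_t-u\rangle$ of the epoch have mean zero. For MoST-pass, $\beta_t=0$. For MoST-row,
$$\beta_t=\frac1n\sum_{i,j}(p_{ij}(z_t)-q_{ij})G_{ij}(z_t),$$
and line (d) accounts for this bias, as we now show.

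**The correction.** Let $\lambda=\eta\ell$ and $a=\gamma/(n\Gamma)$, so that $\lambda\le a$. Let $z''=\Pi(z'-\lambda c/2)$. Every step starts within distance $r$ of $z^0$, so $\|\tilde z-z'\|\le r+D/2$. Therefore
$$\begin{aligned}\lambda\langle c,\tilde z-u\rangle&\le\|z'-u\|^2-\|z''-u\|^2+\tfrac14\lambda^2\|c\|^2+\lambda\|c\|(r+D/2)\\&\le\|z'-u\|^2-\|z''-u\|^2+\tfrac18D^2+\lambda\big(a\|c\|^2+r^2/a\big).\end{aligned}$$
The second line uses $\lambda\|c\|D/2\le\lambda^2\|c\|^2/2+D^2/8$ and $\|c\|r\le a\|c\|^2/4+r^2/a$.

Now average over the row and step drawn in (4), keeping the completed round fixed. The left side becomes $\eta\sum_t\langle\beta_t,z_t-u\rangle$, where the sum runs over the round. By (F4), $\lambda\mathbb E\|c\|^2\le2\eta\sum_tK(z_t)$. Our parameters give $2a\le\theta/(4\gamma)$ and $r^2/a=\Gamma/16$. Hence
$$\eta\sum_t\langle\beta_t,z_t-u\rangle\le\|z'-u\|^2-\mathbb E\|z''-u\|^2+\frac{D^2}8+\eta\sum_t\Big(\frac\Gamma{16}+\frac{B(z_t)}{4\gamma}\Big).\tag{13}$$

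**One epoch.** Sum (11) over all rounds, using (12), (10) and, for MoST-row, (13). Every exit has $D>r$, so
$$\eta\,\mathbb E\sum_{t=1}^HA_t\le\mathbb E\Big[\|z_{\rm in}-u\|^2-\|z_{\rm out}-u\|^2-\frac{r^2X}8+\eta\sum_{t=1}^H\Big(\frac\Gamma8+\frac{B(z_t)}{2\gamma}\Big)\Big].$$
Multiply by $\Gamma$, noting that $\eta\Gamma=\gamma/H$. Then add the average of Lemma 2 over the points $z_t$. The terms $B(z_t)$ have total coefficient proportional to $1/2-(1-\gamma)\le0$, so we may drop them. Finally, convexity gives $V(U^+)=\gamma h(\bar z)\le\frac\gamma H\sum_th(z_t^+)$. ∎

**Lemma 4.** *Under the assumptions of Lemma 3, suppose that $\mathbb EF_\tau(x_0)-F_*\le\Gamma$. Then the output of the stage has expected error at most $\Gamma/2$. The expected number of exits in the stage is at most $98/r^2$.*

*Proof.* Let $U^e$ be the table at the start of epoch $e$. Under (2), convexity and induction give $U^e\ge s(x_e)$ entrywise. Under (5), equality holds. By (F1) and (F2),
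$$V(U^e)\ge F_\theta(x_e)\ge F_\tau(x_e)-\Gamma/8.\tag{14}$$
Let $\Delta_e=\mathbb EV(U^e)-F_*$. Then $\Delta_e\ge-\Gamma/8$ for every $e$, and $\Delta_0\le\Gamma$.

Let $\bar X$ be the expected total number of exits. We sum Lemma 3 over the epochs and use $\|x_0-u\|^2\le4$:
$$\gamma\sum_{e=0}^{J-1}\Delta_e+\frac{\Gamma r^2\bar X}8\le\Delta_0-\Delta_J+4\Gamma+\frac{J\gamma\Gamma}8\le6\Gamma+\frac{J\gamma\Gamma}8 .$$
Since $J\gamma\ge24$, the mean of $\Delta_0,\dots,\Delta_{J-1}$ is at most $3\Gamma/8$. By (14) and convexity, the output has expected error at most $\Gamma/2$. Since $J\gamma\le25$ and $\Delta_e\ge-\Gamma/8$, we also get $r^2\bar X/8\le6+25/4$, which is the second claim. ∎

**Completing the proof.** We use (2). Since $h$ is 1-Lipschitz and $\|\nabla h\|\le1$, its linearization error is at most
$$2\|z'-z\|\le\frac{\|z'-z\|^2}{4\eta}+4\eta .$$
So (9) holds with $\zeta=4\eta$. We also have $\|\nabla h-g\|\le2$ and $\eta\le\Gamma/128$. The left side of (10) is thus at most $8\eta\le\Gamma/16$. By Lemma 4 and induction over the stages, the final expected error is at most $\epsilon$.

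A stage takes $JH=O(\Gamma^{-2}+n/\gamma)$ steps and makes $J+1$ passes. In expectation it has at most $J(n+1)+98/r^2=O(n/\gamma)$ rounds, and each correction costs $m$ queries. Its expected cost is therefore
$$O\big(\Gamma^{-2}+nm/\gamma\big)=O\Big(\Gamma^{-2}+nm+m\sqrt{n/(\theta\Gamma)}\Big).$$
Every stage has $\Gamma>\epsilon$ and $\theta\ge\rho_-/8$. Summing over the geometric sequence of values of $\Gamma$, and adding $nm$ for the initial SGD, proves the theorem. ∎

## D Proof of Theorem 3

Every step starts within distance $r$ of $z^0$. Hence the rejection sampler is valid and $\mathbb Eg(z)=\nabla h(z)$. Conditions (9) and (10) hold exactly as at the end of Appendix C, so Lemma 4 gives the error bound.

Each epoch has at most one round that is not an exit. The expected number of passes in a stage is thus at most $2J+1+98\gamma^2/\theta^2$. This is $O(1/\gamma)$, because $\gamma^3\le\theta^2$. Each step costs $O(1)$ queries in expectation, so a stage costs
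$$O\big(\Gamma^{-2}+nm(1+\theta^{-2/3})\big).$$
There are $O(\nu)$ stages, each with $\theta\ge\rho_-/8$, which gives the first bound. If $\tau=0$, then $\theta=\Gamma/(8\ln m)\le1$. The sum over stages is then geometric, which gives the second bound. ∎

## E Proof of Theorem 4

The lower bound is Theorem 1, and Corollary 1 gives the upper bound $\tilde O(\epsilon^{-2}+m\Phi(\rho))$. It remains to prove $\tilde O(\sqrt{nmL/\epsilon}+m\Phi(\rho))$ for finite $L$. We verify (9) and (10) for the algorithms of Section 4.

By (F3), $F_\theta$ is $\bar L$-smooth, so $h(z)=F_\theta(y)/\gamma$ is $\gamma\bar L$-smooth. The choices of $\gamma$ and $H$ give $\eta\le1/(128\gamma\bar L)$. Hence (9) holds with $\zeta=0$.

Let $\delta_{ij}=\nabla s_{ij}(y)-\nabla s_{ij}(x_e)$. Since $s_{ij}$ is convex, 1-Lipschitz and $L$-smooth, we have $\|\delta_{ij}\|^2\le\min\{4,2Ld_{ij}\}$. Combining this with $q_{ij}\le2p_{ij}+2(\sqrt{p_{ij}}-\sqrt{q_{ij}})^2$ and (F4) gives
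$$\frac1n\sum_{i,j}q_{ij}\|\delta_{ij}\|^2\le4L\bar d+8K.\tag{15}$$

**MoST-row.** The estimator (6) has mean $\frac1n\sum_{i,j}q_{ij}G_{ij}$, as Lemma 3 requires. Its squared bias is at most $2K$ by (F4), and its variance is bounded by (15). Thus $\mathbb E\|\nabla h-g\|^2\le4L\bar d+10K$.

**MoST-pass.** Fix the row $i$ and omit it from the notation. Put $\alpha_{j'j}=p_{j'}q_j$. The hyperbolic tangent in (7) equals $(\alpha_{j'j}-\alpha_{jj'})/(\alpha_{j'j}+\alpha_{jj'})$, and $c'$ is symmetric in $(j,j')$. Symmetrizing the expectation gives
$$\mathbb Ec'=\frac12\sum_{j,j'}(\alpha_{j'j}-\alpha_{jj'})(G_{j'}-G_j)=\sum_j(p_j-q_j)G_j .$$
The sum of (6) and (7) is therefore unbiased for $\nabla h$.

Let $\omega=\sum_j\sqrt{p_jq_j}$. By (F4), $2(1-\omega)\le\mathrm{KL}(p\|q)$. Hence
$$\mathbb E\|c'\|^2\le2\sum_{j,j'}\frac{(\alpha_{j'j}-\alpha_{jj'})^2}{\alpha_{j'j}+\alpha_{jj'}}\le4\sum_{j,j'}\big(\sqrt{\alpha_{j'j}}-\sqrt{\alpha_{jj'}}\big)^2=8(1-\omega^2)\le8\,\mathrm{KL}(p\|q).$$
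Averaging over $i$ and using (15), we obtain
$$\mathbb E\|\nabla h-g\|^2\le\mathbb E\|\delta_{ij}+c'\|^2\le8L\bar d+32K .$$

**Cost.** In both versions, $\mathbb E\|\nabla h-g\|^2\le32\bar LB$. Since $\eta\le1/(128\gamma\bar L)$, condition (10) holds and Lemma 4 applies.

The counts in Appendices C and D, now with $H=128nm$, show that a stage costs $O(nm/\gamma)$. Compared with Theorems 2 and 3, the term $\Gamma^{-2}$ is replaced by $\sqrt{nm\bar L/\Gamma}$. Since $L\ge1/\rho$, we have $\bar L=O(L\log m)$. Summing over the stages, and taking the best of the two versions and SGD, proves the claim. ∎

## F Proof of Corollary 2

Take $\tau=0$. In row $i$, replace $\Lambda_\theta(u)$ by $\max_{p\in\mathcal P_i}\{\langle p,u\rangle-\theta R(p)\}$, and replace $P_\theta(u)$ by the maximizer. These functions are still convex, nondecreasing and 1-Lipschitz in $\ell_\infty$, and (F2) still holds.

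Since $R$ is 1-strongly convex in $\ell_1$, every $p\in\mathcal P_i$ satisfies
$$\langle p,u\rangle-\theta R(p)\le\Lambda_\theta(u)-\frac\theta2\|p-P_\theta(u)\|_1^2 .$$
Redefine $K(z)=\frac1{2n}\sum_i\|p_i(z)-q_i\|_1^2$. The displayed inequality replaces (F3) in Lemma 2. The bound on $\mathbb E\|c\|^2$ in Lemma 3 now holds by the definition of $K$. Appendix C uses no other property of the softmax, so Theorem 2 remains valid.

We use that theorem for $n\le\epsilon^{-2}$ and whole-row SGD otherwise, which gives the upper bound. The lower bound follows from Theorem 1 by taking every $\mathcal P_i$ to be the whole simplex. ∎
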